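\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\MLdeg}{MLdeg}
\DeclareMathOperator{\disc}{disc}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\hp}{\hat{\mathbf{p}}}

\title{Algebraic degree of the maximum likelihood estimate\\ in the $\beta$-stochastic blockmodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

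\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood degree of the log-linear $\beta$-stochastic blockmodel is a product of Eulerian numbers. It counts critical points for generic complex data, so for an observed network it is only an upper bound on the algebraic degree of the estimate. We prove lower bounds that show how far this bound can be improved. If the blocks have bounded size and the number $n$ of vertices is large, then a single simple graph attains it exactly. Consequently, the largest degree over all simple graphs on $n$ vertices and all block assignments is $2^{n-o(n)}$. Assuming the generalized Riemann hypothesis, we show that for a fixed number of blocks of arbitrary sizes the bound is attained by a sample of polynomially many graphs. With one block and $n\geq5$ no single graph attains it, but under the same hypothesis some graph has degree at least $2^{n^{1/400}}$ when $n$ is large.
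\end{abstract}

\section{Introduction}

The \emph{$\beta$-stochastic blockmodel} ($\beta$-SBM) describes networks whose vertices are divided into known blocks. It has one parameter for each vertex and one for each pair of blocks. In its log-linear form it is a toric model, and the complexity of fitting it exactly is measured by its \emph{maximum likelihood degree} (ML degree), the number of complex solutions of the likelihood equations for generic data \cite{CHKS}. Bortner, Garbett, Gross, McClain, Krawzik and Young \cite{B} proved that for $k\ge2$ blocks of sizes $n_1,\dots,n_k$,
\begin{equation}\label{eq:formula}
\MLdeg(n_1,\dots,n_k)=\prod_{i:\,n_i\geq3}(2^{n_i}-n_i-1).
\end{equation}
For one block of size $n\geq3$ the value is $2^{n-1}-n$ \cite{ABB}.

A network is not generic data. It is one of finitely many zero-one vectors, and its degrees are integers less than $n$. Its maximum likelihood estimate (MLE) generates a number field, and the ML degree only bounds the degree of that field from above. The bound can be far off: with one block, the MLE of a regular graph is rational. Indeed, every simple graph has two vertices of equal degree, so with one block every graph is special. This suggests that \eqref{eq:formula} might be replaced by something much smaller for the data that the model is meant to describe. We ask whether it can.

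Recent work on these varieties keeps the data generic. It studies how the ML degree changes under scalings \cite{ABB,CHKO,Old} and on passing to faces \cite{AOW}. Galois groups of likelihood equations have been computed in examples, beginning with the binary four-cycle model \cite{GMS}; see also \cite{Duff}. Hilbert's irreducibility theorem is the usual way to pass from generic to integer data, but the general effective bounds, such as those of \cite{DW}, grow at least polynomially with the degree of the equation. Here that degree is exponential in the block size, and the data must be at most polynomial in $n$. We know of no earlier lower bound for the degree of the MLE of a graph in this model.

Our main theorem (Theorem \ref{thm:main}) shows that \eqref{eq:formula} cannot be lowered at all in two settings. The first is a single simple graph, when the blocks have bounded size and $n$ is large. This part is unconditional. The second is a sample of polynomially many graphs, when the number of blocks is fixed and their sizes are arbitrary. This part assumes the Riemann hypothesis for Dedekind zeta functions (GRH). Under GRH we also obtain a superpolynomial lower bound for a single simple graph with one block.

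For bounded blocks, we produce more distinct number fields than there are blocks, using vertex degrees less than $n$. The one-parameter theorems of Dvornicich and Zannier \cite{DZ} and of Bilu and Luca \cite{BL} give fewer than $n$ fields, which is not enough, so we vary all the degrees in a block at once. For large blocks, we count Galois orbits by averaging over primes the number of solutions modulo a prime. This strategy is due to Breuillard and Varj\'u \cite{BV}, who applied it to polynomials with independent coefficients. Our polynomials have exponentially many coefficients and few parameters. We replace their mixing estimate by an induction on the number of square roots in an equation, together with a linear independence theorem for square roots of an arithmetic progression.

Section \ref{sec:background} reduces the likelihood equations to one equation per block. Section \ref{sec:main} states the main theorem, and Section \ref{sec:proof} deduces it from two lemmas. These are the Diversity Lemma, proved in Section \ref{sec:diversity}, and the Orbit Lemma, proved in Section \ref{sec:orbit}.

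\section{Background}\label{sec:background}

\subsection{The Model and the Degree of an Estimate}

Let $V=V_1\cup\dots\cup V_k$ be a set of $n\geq3$ vertices, partitioned into blocks of sizes $n_i$, and let $E$ be the set of pairs of distinct vertices. The model $\mathcal M(n_1,\dots,n_k)$ consists of the vectors
\[
p_{vw}=\beta_v\beta_w\alpha_{ij}\qquad(v\in V_i,\ w\in V_j)
\]
with positive parameters and $\alpha_{ij}=\alpha_{ji}$. This is the monomial model for which \eqref{eq:formula} is proved. We do not consider its logistic variant.

A \emph{data vector} is a vector $\bu\in\Z_{\geq0}^E$. Simple graphs are the vectors in $\{0,1\}^E$, and the edge counts of samples of $N$ graphs are the vectors in $\{0,\dots,N\}^E$. The sufficient statistic consists of the degrees $d_v=\sum_wu_{vw}$ and the numbers $e_{ij}$ of edges between $V_i$ and $V_j$, for $i\le j$. By Birch's theorem \cite{Sul}, at most one point $\hp$ of the model has the same statistic as $\bu$, and this point is the MLE. We call $\bu$ \emph{admissible} if $\hp$ exists, and then define
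\[
\deg(\bu)=[\Q(\hp):\Q].
\]
Dividing $\bu$ by the sample size does not change this number.

\subsection{One Equation for Each Block}

For $m\geq3$ put $D_m=2^{m-1}-m$. For $d\in\C^m$ define
\[
Z(d)=\Big\{(t,y)\in\C^*\times\C^m:\ y_v^2=1-d_vt\ \text{ for all }v,\quad \sum_vy_v=m-2\Big\}
\]
and
\[
P_m(t;d)=t^{-m}\prod_{\epsilon\in\{\pm1\}^m}\Big(\sum_v\epsilon_v\sqrt{1-d_vt}-(m-2)\Big).
\]
The product is a polynomial in $\Z[t,d]$ of degree at most $2^{m-1}$ in $t$. The factors that vanish at $t=0$ are those with a single minus sign. If that sign is at $v$, the factor is
\begin{equation}\label{eq:zero}
\frac t2\Big(d_v-\sum_{w\ne v}d_w\Big)+O(t^2).
\end{equation}
Hence $P_m$ is a polynomial of degree at most $D_m$ in $t$. Its constant term is a nonzero multiple of $\prod_v(d_v-\sum_{w\neq v}d_w)$, and its coefficient of $t^{D_m}$ is $\pm\prod_\epsilon\sum_v\epsilon_v\sqrt{d_v}$.

Above a nonzero root of $P_m$, the number of points of $Z(d)$ is at least one and at most the multiplicity of the root. Indeed, a point with all $y_v\neq0$ makes one factor vanish to order at least $1$, and a point with $z\ge1$ zero coordinates makes $2^z$ factors vanish to order at least $1/2$.

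Call $d$ \emph{interior} if $0<d_v<\sum_{w\neq v}d_w$ for all $v$.

\begin{lemma}\label{lem:one}
Let $d\in\Z^m$ be interior. Then $\mathcal M(m)$ has a point $\hp$ with degrees $d$. It is given by
\begin{equation}\label{eq:p}
\hat p_{vw}=(1-y_v)(1-y_w)/t,
\end{equation}
where $(t,y)$ is the unique real point of $Z(d)$ with $t>0$. The field $K(d):=\Q(\hp)$ equals $\Q(t,y)$ and has degree at most $D_m$.
\end{lemma}

\begin{proof}
Assume that $d_m$ is the largest entry. Let $y_m$ run from $1$ to $-1$, and put $t=(1-y_m^2)/d_m$ and $y_v=\sqrt{1-d_vt}\geq0$ for $v<m$. The sum $\sum y_v$ starts at $m$. By \eqref{eq:zero} it is less than $m-2$ when $y_m$ is close to $-1$. So $Z(d)$ has a real point with $t>0$.

At any such point all $y_v<1$, so \eqref{eq:p} lies in the model. Since $\sum_w(1-y_w)=2$, its degree at $v$ is $(1-y_v)(1+y_v)/t=d_v$. The same identity and the ratios $(1-y_v)/(1-y_w)=\hat p_{vz}/\hat p_{wz}$ recover $y$, and then $t$, rationally from $\hp$. This proves uniqueness and the equality of fields. Finally, all conjugates of $(t,y)$ lie in $Z(d)$, which has at most $D_m$ points.
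\end{proof}

If $k=1$, put $m_1=n$ and let $d^{(1)}$ be the degree sequence. If $k\geq2$, contract all vertices outside $V_i$ to one vertex $*$ and discard loops. This gives a multigraph on $m_i=n_i+1$ vertices. Let $d^{(i)}$ be its degree sequence, whose last entry is $d^{(i)}_*=\sum_{j\neq i}e_{ij}$. In both cases the ML degree is $\prod_{m_i\geq4}D_{m_i}$. The next lemma applies the gluing construction of \cite[Section 5]{B} to data that need not be generic.

\begin{lemma}\label{lem:glue}
A data vector $\bu$ is admissible if and only if $e_{ij}>0$ for all $i\neq j$ and $d^{(i)}$ is interior whenever $m_i\geq3$. In that case $\Q(\hp)$ is the compositum of the fields $K(d^{(i)})$ with $m_i\geq4$. In particular, $\deg(\bu)\leq\MLdeg(n_1,\dots,n_k)$.
\end{lemma}

\begin{proof}
The statistic of a positive vector satisfies the stated conditions, so they are necessary. Assume that they hold. The case $k=1$ is Lemma \ref{lem:one}. For $k\geq2$, let $\hp^{(i)}$ be the point of $\mathcal M(m_i)$ with degrees $d^{(i)}$. It is rational if $m_i\leq3$. Put
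\[
\hat p_{vw}=\hat p^{(i)}_{vw}\quad(v,w\in V_i),\qquad
\hat p_{vw}=e_{ij}\,\frac{\hat p^{(i)}_{v*}\,\hat p^{(j)}_{w*}}{d^{(i)}_*d^{(j)}_*}\quad(v\in V_i,\ w\in V_j,\ i\neq j).
\]
This point lies in the model. Because $\sum_v\hat p^{(i)}_{v*}=d_*^{(i)}$, it has the block counts $e_{ij}$ and satisfies $\sum_{w\notin V_i}\hat p_{vw}=\hat p^{(i)}_{v*}$. It therefore has the degrees $d_v$ and is the MLE. These formulas also express $\hp$ and the $\hp^{(i)}$ rationally in terms of each other.
\end{proof}

\section{The Main Theorem}\label{sec:main}

\begin{theorem}[Attaining the ML Degree]\label{thm:main}
\leavevmode
\begin{enumerate}
\item For every $b$ there is an $n_0$ such that every $\beta$-SBM with $n\geq n_0$ vertices and blocks of size at most $b$ has an admissible simple graph $\bu$ with
\[
\deg(\bu)=\MLdeg(n_1,\dots,n_k).
\]
If some block has at least four vertices, the MLE of this graph is not expressible by radicals.
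\item Assume GRH. For every $k$ there is a $\gamma$ such that every $\beta$-SBM with $k$ blocks and $n$ vertices has an admissible data vector $\bu$ with entries at most $n^\gamma$ and $\deg(\bu)=\MLdeg(n_1,\dots,n_k)$.
\item In the one-block model with $n\geq5$, every admissible simple graph has $\deg(\bu)\leq2^{n-2}<\MLdeg(n)$. Assuming GRH, for all large $n$ some admissible simple graph has $\deg(\bu)\geq2^{n^{1/400}}$.
\end{enumerate}
\end{theorem}

\begin{example}
For $k$ blocks of size four with $k$ large, Part 1 gives a simple graph on $4k$ vertices whose MLE has degree exactly $11^k$. For two blocks of size $r\geq3$, Part 2 gives, under GRH, a sample of $r^{O(1)}$ graphs whose MLE has degree exactly $(2^r-r-1)^2$.
\end{example}

\begin{corollary}
Unconditionally, the maximum of $\deg(\bu)$ over all block assignments and all admissible simple graphs on $n$ vertices is $2^{n-o(n)}$.
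\end{corollary}

\begin{proof}
Lemma \ref{lem:glue} gives the upper bound $2^n$. For fixed $b\geq3$ and large $n$, Part 1 gives the lower bound $(2^b-b-1)^{\lfloor n/b\rfloor}$. Now let $b\to\infty$.
\end{proof}

\begin{remark}
In Part 1 each coordinate of $\hp$ has bounded degree, and the large degree belongs to the vector. In Part 3 the single number $t$ of Lemma \ref{lem:one} already has superpolynomial degree. We have not optimized the exponent $1/400$. We do not know whether GRH can be removed, or whether a simple graph with one block can have degree $2^{\Omega(n)}$.
\end{remark}

\section{Proof of the Main Theorem}\label{sec:proof}

We first state the two lemmas on which the proof rests. For $x\in\Z^b$ write
\[
P_x(t)=P_{b+1}(t;\,x_1,\dots,x_b,\ x_1+\dots+x_b-2).
\]
This is the polynomial of a block with vertex degrees $x$ and exactly one internal edge.

\begin{lemma}[Diversity Lemma]\label{lem:div}
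Let $b\geq3$, let $R$ be a sufficiently large integer in terms of $b$, and let $g\in\Z^b\cap[0,600R]^b$. Consider the vectors $x=g+r$ whose increments $r_v$ are even integers in $[2R,3R]$, and for which $P_x$ has degree $D_{b+1}$ and Galois group $S_{D_{b+1}}$ over $\Q$. They give at least $R^{1+1/(20b)}$ distinct fields $\Q(\sqrt{\disc P_x})$.
\end{lemma}

For a positive integer $R$ let $I=\{2R+1,\dots,3R\}$. An \emph{inhomogeneous equation of length $m$} is an equation
\[
\cE:\qquad y_1+\dots+y_{m-1}+wy_m=c
\]
with $m\geq4$ and integers $1\leq w,c\leq R^2$. For $d\in I^m$, let $Z(\cE,d)$ be the set of complex solutions $(t,y)$ of $\cE$ with $t\neq0$ and $y_v^2=1-d_vt$ for all $v$. The \emph{norm polynomial} of $(\cE,d)$ is the product of the difference of the two sides over all $2^m$ choices of the square roots $y_v$. It lies in $\Z[t]$ and has degree at most $2^{m-1}$.

\begin{lemma}[Orbit Lemma]\label{lem:orbit}
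Assume GRH and fix $k$. Let $\cE_1,\dots,\cE_k$ be inhomogeneous equations of lengths $m_i\leq R^{1/300}$, and choose $d^{(i)}\in I^{m_i}$ independently and uniformly. The expected number of orbits of $\mathrm{Gal}(\overline\Q/\Q)$ on $\prod_iZ(\cE_i,d^{(i)})$ is at most $1+o(1)$ as $R\to\infty$, uniformly in the equations.
\end{lemma}

We also need two elementary facts.

\begin{lemma}\label{lem:disjoint}
Let $f_1,\dots,f_r\in\Q[t]$ have degrees at least $4$ and full symmetric Galois groups. Suppose that the fields $\Q(\sqrt{\disc f_i})$ are distinct. If $t_i$ is a root of $f_i$, then $[\Q(t_1,\dots,t_r):\Q]=\prod_i\deg f_i$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the Galois group of $f_1\cdots f_r$ and let $\Gamma_i$ be that of $f_i$. Let $N\subseteq\Gamma$ be the subgroup that fixes all roots of $f_1,\dots,f_{i-1}$. It suffices to show that $N$ is transitive on the roots of $f_i$. Its image in $\Gamma_i$ is normal, so it is transitive or trivial.

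Suppose that it is trivial. Then the minimal normal subgroup $T$ of $\Gamma_i$, which is alternating or a Klein four-group, is a chief factor of $\Gamma/N$. The group $\Gamma/N$ embeds in $\prod_{j<i}\Gamma_j$ and maps onto each factor. By the Jordan--H\"older theorem for groups with operators, $T$ is $\Gamma$-isomorphic to a chief factor of some $\Gamma_j$ with $j<i$. That factor is the minimal normal subgroup of $\Gamma_j$, since the other chief factors have order $2$ or $3$. Now $\Gamma$ acts on $T$ through $\Gamma_i$, or through its quotient $S_3$ if $\deg f_i=4$. So the fixed field of the kernel of this action has exactly one quadratic subfield, namely $\Q(\sqrt{\disc f_i})$. The same holds with $j$ in place of $i$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $F$ be a graph on $N$ vertices with maximum degree at most $0.35N$. Let $r_v$ be positive even integers with $\max r_v\leq\frac32\min r_v$ and $\max r_v\leq N/50$. Then some simple graph $H$ that shares no edge with $F$ has degrees $r_v$.
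\end{lemma}

\begin{proof}
Among the graphs that share no edge with $F$ and have degrees at most $r_v$, take $H$ with the most edges. Suppose that some degree is too small. By parity there are deficient vertices $v,v'$, where $v=v'$ is allowed only if its deficiency is at least two. Let $S$ and $S'$ be the sets of vertices other than $v,v'$ that are not adjacent in $F\cup H$ to $v$ and to $v'$, respectively. Since $N\geq100$, both have more than $0.6N$ elements. By maximality, all their vertices have full degree.

If no edge of $H$ joined $S$ to $S'$, counting the edges from $S$ to the complement of $S'$ would give $0.6N\min r_v<0.4N\max r_v$, which is false. So $H$ has an edge $ww'$ with $w\in S$ and $w'\in S'$. Replacing it by $vw$ and $v'w'$ contradicts maximality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} Part 1]
Let $n$ be large in terms of $b$, so that $k>b$, and put $R=\lfloor n/500\rfloor$. Let $U$ be the union of the blocks of size at least three, and let $O=V\setminus U$.

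Form a graph $G_0$ with one edge inside each block of size at least two and one edge between each two blocks. To choose the endpoints in a given block, list the other blocks with those in $O$ first, and assign them cyclically to the vertices of the given block. Then every vertex has a neighbor outside its block, and every vertex of $U$ has at most $|O|/2+1$ neighbors in $O$. By Lemma \ref{lem:glue}, every graph containing $G_0$ is admissible.

Apply the Diversity Lemma to each block in $U$, with $g$ its vector of degrees in $G_0$. Each block has more than $n$ quadratic fields to choose from. We can therefore choose even increments $r_v\in[2R,3R]$, for $v\in U$, so that the polynomials $P_x$ of these blocks have full degree, full symmetric Galois groups, and distinct quadratic fields.

We now add edges between different blocks so that the degree of each $v\in U$ rises by $r_v$. If $|O|\geq n/2$, each $v\in U$ has at least $n/4-1\geq3R$ non-neighbors in $O$, and we join it to $r_v$ of them. Otherwise $N=|U|>n/2$. Let $F$ consist of the edges of $G_0$ within $U$ and all pairs inside a block of $U$. Its maximum degree is at most $N/3+b\le0.35N$, so Lemma \ref{lem:graph} supplies the edges.

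In the resulting graph each block in $U$ has one internal edge. So its field $K(d^{(i)})$ contains a root of the chosen $P_x$. Lemmas \ref{lem:glue} and \ref{lem:disjoint} give $\deg(\bu)=\prod_{n_i\geq3}D_{n_i+1}$. If $n_i\geq4$, then $\Q(\hp)$ contains a root of a polynomial with Galois group $S_D$ for some $D\geq11$. This group is not solvable.
\end{proof}

For Parts 2 and 3 we apply the Orbit Lemma to equations with $c=w+m-3$. Such an equation is the last equation in the definition of $Z(d)$ for $c+2\geq4$ vertices, of which $w$ share the degree $d_m$ and the coordinate $y_m$. We make three observations.

\begin{enumerate}
\item[(a)] The norm polynomial has a simple positive root at which $\cE$ holds with all $y_v>0$. Indeed, with positive square roots the left side of $\cE$ has negative derivative. It falls from $c+2$ at $t=0$ to less than $(c+1)/\sqrt3<c$ at $t=1/\max d_v$. Every other choice of signs gives a smaller value.
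\item[(b)] The norm polynomial vanishes at $t=0$ to order exactly $m$ if $w=1$, and exactly $m-1$ if $w>1$. This follows from the computation \eqref{eq:zero}, because $d\in I^m$.
\item[(c)] With probability $1-O(m^2R^{-1/2})$, no product $d_vd_{v'}$ with $v\neq v'$ is a square. The $\sqrt{d_v}$ are then linearly independent over $\Q$, so the norm polynomial has degree exactly $2^{m-1}$.
\end{enumerate}

By (a) there is always at least one orbit. So the Orbit Lemma shows that there is exactly one with probability $1-o(1)$. In that case the nonzero roots of each norm polynomial are conjugate, and by (a) they are all simple. Hence, for large $R$, we can choose the $d^{(i)}$ so that
\begin{equation}\label{eq:good}
\prod_iZ(\cE_i,d^{(i)})\ \text{is one orbit, and}\quad
|Z(\cE_i,d^{(i)})|=\begin{cases}D_{m_i}&\text{if }w=1\text{ in }\cE_i,\\ D_{m_i}+1&\text{otherwise.}\end{cases}
\end{equation}

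\begin{proof}[Proof of Theorem \ref{thm:main} Part 2]
Take $R=\max\{R_0,(n+1)^{300}\}$, with $R_0$ large in terms of $k$. For the blocks with $m_i\geq4$, choose $d^{(i)}\in I^{m_i}$ as in \eqref{eq:good} with $w=1$. For the other blocks, let all entries of $d^{(i)}$ be $3R$. These vectors are interior when $m_i\ge3$. By \eqref{eq:good}, the compositum of the $K(d^{(i)})$ has degree $\prod_{m_i\geq4}D_{m_i}$. Multiplying $d^{(i)}$ by a positive integer does not change $K(d^{(i)})$.

It remains to realize multiples of these vectors by data. A sequence of nonnegative integers with even sum, in which no entry exceeds the sum of the others, is the degree sequence of a loopless multigraph \cite{Hak}. If $k=1$, apply this to $2d^{(1)}$. If $k\geq2$, multiply $d^{(i)}$ by $2(k-1)\prod_{j\neq i}d_*^{(j)}$, so that all these vectors have the same last entry $T$. Realize each of them on $V_i\cup\{*\}$. Cut the edges at $*$, and pair the loose ends so that each two blocks are joined by $T/(k-1)$ edges. The resulting data vector has entries at most $2k(3R)^k\leq n^\gamma$, for a $\gamma$ depending only on $k$. Lemma \ref{lem:glue} completes the proof.
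\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} Part 3]
A simple graph has two vertices $v,v'$ of equal degree. By the uniqueness in Lemma \ref{lem:one}, $y_v=y_{v'}$. So $(t,y)$ satisfies an equation in $n-1$ square roots. Its norm polynomial is nonzero, because the constant $n-2$ is, and has degree at most $2^{n-2}$. As in Section \ref{sec:background}, this bounds the number of conjugates of $(t,y)$.

For the lower bound put $R=\lfloor n/300\rfloor$, $m=\lfloor R^{1/300}\rfloor$, $w=n-m+1$ and $c=n-2$. Choose $d\in I^m$ as in \eqref{eq:good}. By Lemma \ref{lem:graph} with $F$ empty, there is a simple graph with degrees $2d_1,\dots,2d_{m-1}$ and with $2d_m$ repeated $w$ times. Take the solution in (a), halve $t$, and repeat $y_m$. This is the point of Lemma \ref{lem:one} for the graph. Hence $\deg(\bu)=2^{m-1}-m+1$, which exceeds $2^{n^{1/400}}$ for large $n$.
\end{proof}

\section{Proof of the Diversity Lemma}\label{sec:diversity}

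\subsection{The generic Galois group}

Fix $m\geq4$. The following variety governs both pairs of solutions and double solutions:
\[
W=\Big\{z\in(\C^*)^m:\ \sum_vz_v=\sum_vz_v^{-1}=m-2\Big\}.
\]

\begin{lemma}\label{lem:W}
The variety $W$ is irreducible of dimension $m-2$. At a general point of $W$, the numbers $1,z_1^2,\dots,z_m^2$ are distinct.
\end{lemma}

\begin{proof}
Put $\kappa=(m-2)^2$. Rescaling maps the hypersurface $(\sum z_v)(\sum z_v^{-1})=\kappa$ onto $W$, with one-dimensional fibers. With $A=\sum_{v<m}z_v$ and $B=\sum_{v<m}z_v^{-1}$, the hypersurface has the equation
\[
Bz_m^2+(AB+1-\kappa)z_m+A=0.
\]
The Laurent polynomials $A$ and $B$ are coprime, since $m-1\geq3$. The discriminant is $(AB-c_+)(AB-c_-)$, where the constants $c_\pm=(1\pm\sqrt\kappa)^2$ are distinct. The equation $AB=c_+$ is a quadratic of the same form in $z_{m-1}$. Its own discriminant is nonzero because $m-2\geq2$. So it has simple nonzero roots, and these are not roots of $AB=c_-$. Thus the first discriminant is not a square, and the hypersurface is irreducible.

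If $z_v^2=1$ or $z_v^2=z_w^2$ held on all of $W$, then by symmetry all the squares would be equal. Together with $\sum z_v=m-2$, this would make $W$ finite.
\end{proof}

\begin{proposition}\label{prop:galois}
The Galois group of $P_m(t;d)$ over $\C(d)$ is $S_{D_m}$. Its discriminant with respect to $t$ has a factor $\Delta\in\Z[d]$ of odd multiplicity that is homogeneous, absolutely irreducible and nonlinear.
\end{proposition}

\begin{proof}
Let $Y=\{(t,y):t\neq0,\ \sum y_v=m-2\}$, and define $\pi:Y\to\C^m$ by $d_v=(1-y_v^2)/t$. The variety $Y$ is smooth and irreducible of dimension $m$, and the fibers of $\pi$ are the sets $Z(d)$. A general fiber is reduced and avoids the proper subvarieties where a nonempty subsum of the $y_v$ vanishes. Its points therefore have distinct values of $t$, and they correspond to $D_m$ simple roots of $P_m$. So the Galois group is the monodromy group of $\pi$ \cite{Har}.

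\emph{Double transitivity.} Let $(t,y)$ and $(t',y')$ lie in one fiber, with $t'=\mu^2t\neq t$. Then $y_v'^2-\mu^2y_v^2=1-\mu^2$, so we can write
\[
y_v'+\mu y_v=(1+\mu)z_v,\qquad y_v'-\mu y_v=(1-\mu)z_v^{-1}.
\]
The conditions $\sum y_v=\sum y'_v=m-2$ say exactly that $z\in W$. So the set of these pairs is the image of the irreducible variety $\C^*\times(\C\setminus\{0,\pm1\})\times W$. Hence the group is doubly transitive.

\emph{The branch locus.} Let $\mathcal U\subset\C^m$ be the open set where the $d_v$ are distinct and nonzero and the constant and leading coefficients of $P_m$ are nonzero. Over $\mathcal U$ the map $\pi$ is proper with finite fibers. A vector $(\dot t,\dot y)$ is in the kernel of its differential if
\[
2y_v\dot y_v=-d_v\dot t\ \text{ for all }v,\qquad\sum_v\dot y_v=0.
\]
Over $\mathcal U$ at most one $y_v$ vanishes, and if one does, the kernel is zero. Otherwise the kernel is nonzero exactly when $\sum d_v/y_v=0$, that is, when $y\in W$.

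Let $\Sigma$ be the closure of $\pi(\C^*\times W)$. At a general point of $\Sigma$ the $d_v$ are distinct and nonzero by Lemma \ref{lem:W}, so $P_m\not\equiv0$ and the fiber is finite. Thus $\Sigma$ is an irreducible hypersurface. It is a cone and is defined over $\Q$. Differentiating $d_v=(1-y_v^2)/t$ shows that its tangent hyperplane at the image of a general point $(t,y)$ is
\[
\sum_v\dot d_v/y_v=0.
\]
This hyperplane determines $y$ up to a scalar. The equation $\sum y_v=m-2$ fixes the scalar, and then $d$ determines $t$. Consequently $\Sigma$ is not a hyperplane, and a general point of $\Sigma$ has exactly one preimage in $\C^*\times W$.

Moreover, $\Sigma$ is not one of the hypersurfaces $\sum\pm\sqrt{d_v}=0$. Comparing normal vectors would give $1-d_vt=y_v^2=\lambda d_v$ for a common $\lambda$, making all $d_v$ equal. Hence $\Sigma$ meets $\mathcal U$.

\emph{A transposition.} At a point of $\C^*\times W$, the second derivative of $\sum_v\sqrt{1-d_vt}$ with respect to $t$ is
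\[
-\frac14\sum_v\frac{d_v^2}{y_v^3}=-\frac1{4t^2}\Big(\sum_vy_v^{-3}-(m-2)\Big).
\]
When the $y_v^2$ are distinct, the differentials of $\sum y_v$, $\sum y_v^{-1}$ and $\sum y_v^{-3}$ are independent, by Vandermonde's determinant. So $\sum y_v^{-3}$ is not constant on $W$, and the second derivative is generically nonzero. Above a general point of $\Sigma$, the map $\pi$ therefore has one simple fold and is otherwise unramified. A small loop around $\Sigma$ acts as a transposition.

A doubly transitive group containing a transposition is symmetric. The loop changes the sign of $\sqrt{\disc P_m}$, so the equation $\Delta$ of $\Sigma$ divides the discriminant to an odd power.
\end{proof}

\subsection{Square classes in a box}

Write $\mathrm e_q(a)=\exp(2\pi\sqrt{-1}\,a/q)$. Let $\Delta\in\Z[x_1,\dots,x_b]$ be absolutely irreducible and nonlinear. For every large prime $q$ it remains so modulo $q$, and its zero set $X_q\subset\F_q^b$ satisfies
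\begin{equation}\label{eq:weil}
|X_q|=q^{b-1}+O(q^{b-3/2}),\qquad\sum_{x\in X_q}\mathrm e_q(\xi\cdot x)=O(q^{b-3/2})\quad(\xi\neq0).
\end{equation}
The first estimate is the Lang--Weil bound. For the second, choose coordinates so that $x_1=\xi\cdot x$ and $\Delta$ involves $x_2$. The coefficients of $\Delta$ as a polynomial in $x_2$ have no common factor, so the lines in $X_q$ in the $x_2$-direction cover $O(q^{b-2})$ points. After fixing $x_3,\dots,x_b$, the function $x_1$ is nonconstant on every other component of the resulting plane curve. Bombieri's bound \cite{Bom} then gives $O(q^{1/2})$ for each slice.

Using such sums to find points in small boxes goes back to work such as \cite{Fuj}. We need a composite modulus larger than the side of the box.

\begin{lemma}\label{lem:classes}
Let $f=\Delta^af_0$, where $a$ is odd and $f_0\in\Z[x]$ is not divisible by $\Delta$. Fix a residue class $\mathcal C\subset\Z^b$ modulo an integer $q_0$. For large $R$ and every cube $\mathcal Q\subset[0,603R]^b$ of side $R$, the nonzero values of $f$ on $\mathcal Q\cap\mathcal C$ represent at least $R^{1+1/(20b)}$ classes in $\Q^*/\Q^{*2}$.
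\end{lemma}

\begin{proof}
Put $\theta=1/(10b)$. Let $Q$ be a product of $10b+1$ distinct primes in $(R^\theta,2R^\theta]$, so that $Q\asymp R^{1+\theta}$. Let $Q_0$ divide $Q$. Let $\mathcal B$ be a product of $b$ arithmetic progressions whose lengths are comparable to some $L\gg R^{1-2\theta}$ and whose differences are prime to $Q_0$. We claim that
\begin{equation}\label{eq:count}
\#\{x\in\mathcal B:Q_0\mid\Delta(x)\}=(1+o(1))|\mathcal B|/Q_0.
\end{equation}
Expand the indicator of $Q_0\mid\Delta(x)$ in additive characters modulo $Q_0$. The trivial character gives the main term. By \eqref{eq:weil} and the Chinese remainder theorem, a character of order $Q'>1$ has coefficient $O(Q_0^{-1}Q'^{-1/2})$. By summing geometric series, the sums over $\mathcal B$ of the nontrivial characters modulo $Q'$ have total absolute value
\[
O\big(L^{b-1}Q'\log R+(Q'\log R)^b\big).
\]
The relative error is thus $O\big((Q^{1/2}L^{-1}+Q^{b-1/2}L^{-b})\log^bR\big)$. This tends to zero because $(1+\theta)(b-\frac12)<(1-2\theta)b$, and the claim follows.

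By \eqref{eq:count}, there are $\gg R^b/Q$ points of $\mathcal Q\cap\mathcal C$ with $Q\mid\Delta(x)$. For a prime $q\mid Q$, discard those with $q^2\mid\Delta(x)$ or $q\mid f_0(x)$. They lie in $O(q^{2b-2})$ residue classes modulo $q^2$. Indeed, a smooth point of $X_q$ has $q^{b-1}$ lifts that are zeros modulo $q^2$, and only $O(q^{b-2})$ points of $X_q$ are singular or are zeros of $f_0$. Applying \eqref{eq:count} with $Q_0=Q/q$ in each of these classes shows that we discard $O(R^b/(qQ))$ points.

Some point $x$ therefore survives for all $q\mid Q$. Then $f(x)\neq0$, and $Q$ divides its squarefree part. Since $|f(x)|\leq R^{O(1)}$, that squarefree part is divisible by only $O(1)$ of the integers $Q$. There are $\gg R^{1+\theta}/(\log R)^{10b+1}$ choices of $Q$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:div} (Diversity Lemma)]
Put $m=b+1$. We have $P_m(t;\lambda d)=\lambda^mP_m(\lambda t;d)$, and the affine hyperplane $d_1+\dots+d_b-d_m=2$ misses the origin. Restricting to it is therefore a dehomogenization. By Proposition \ref{prop:galois}, $P_x$ has Galois group $S_{D_m}$ over $\C(x)$, hence over $\Q(x)$, and $f=\disc P_x$ has the form required in Lemma \ref{lem:classes}.

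By Hilbert's irreducibility theorem, some $x^0\in\Z^b$ gives a polynomial of degree $D_m$ with group $S_{D_m}$. By Chebotarev's theorem, each cycle type is the factorization type of $P_{x^0}$ modulo some odd prime that divides neither its leading coefficient nor its discriminant. Choose one such prime for each cycle type, and let $q_1$ be their product. If $x\equiv x^0\pmod{q_1}$, then $P_x$ has degree $D_m$ and its Galois group contains every cycle type. So that group is $S_{D_m}$.

Apply Lemma \ref{lem:classes} to the cube $g+[2R,3R]^b$ and the class defined by $x\equiv x^0\pmod{q_1}$ and $x\equiv g\pmod2$. There are only $2^b$ such classes, so the threshold for $R$ depends only on $b$.
\end{proof}

\section{Proof of the Orbit Lemma}\label{sec:orbit}

Throughout this section $R$ is large and $I=\{2R+1,\dots,3R\}$. We write $h(s)$ for the absolute logarithmic height of an algebraic number \cite{BG}. We use Weil's bound in the following form \cite{IK}: if $\chi$ is the quadratic character of $\F_q$ and $f$ is not a constant multiple of a square, then $|\sum_x\chi(f(x))|\leq(\deg f)\sqrt q$.

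\subsection{Square roots of an arithmetic progression}

The induction will fail if one algebraic number solves many of our random equations. The three lemmas below exclude this, and none of them uses GRH. The first is a height argument in the style of Runge and Mumford.

\begin{lemma}\label{lem:height}
Let $s$ be algebraic, and suppose that $\sum_{d\in T}c_d\sqrt{s-d}=0$. Here $\emptyset\neq T\subseteq I$, and the $c_d$ are nonzero integers with $\sum|c_d|\leq j\leq R$. Then $h(s)=O(j^3\log R)$.
\end{lemma}

\begin{proof}
Write $y_d=\sqrt{s-d}$, and change signs so that all $c_d>0$. Work in a number field containing $\sqrt s$ and the $y_d$. All sums over its places $w$ carry the usual weights in the definition of $h$. Call an infinite place \emph{big} if $|s|_w>6jR$, and a finite place \emph{big} if $|s|_w>|4\cdot j!|_w^{-1}$. Then
\[
h(s)=\Lambda+O(j\log R),\qquad\text{where }\Lambda=\sum_{w\text{ big}}\log|s|_w.
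\]

At a big place, the identity $(y_d/\sqrt s-1)(y_d/\sqrt s+1)=-d/s$ gives $y_d=\epsilon_{d,w}\sqrt s\,(1+\theta_{d,w})$ with $\epsilon_{d,w}=\pm1$. Here $|\theta_{d,w}|_w\leq|d/s|_w$ at infinite places and $|\theta_{d,w}|_w\leq|d/(2s)|_w$ at finite places. By the given relation, the integer $\sum c_d\epsilon_{d,w}\in[-j,j]$ has $w$-adic absolute value less than $1/2$ or less than $|j!|_w$, respectively. So it is zero.

Let $d\neq d'$, so that $y_d+y_{d'}\neq0$. Put $\kappa_w=\log(6R)$ at infinite places and $\kappa_w=-\log|2|_w$ at finite places. Then
\[
\log|y_d+y_{d'}|_w\leq\kappa_w+\begin{cases}\frac12\epsilon_{d,w}\epsilon_{d',w}\log|s|_w&\text{if $w$ is big},\\ \frac12\log\max\{1,|s|_w\}&\text{otherwise.}\end{cases}
\]
The product formula gives $\sum_{w\text{ big}}\epsilon_{d,w}\epsilon_{d',w}\log|s|_w\geq-O(j\log R)$. Therefore
\[
0=\sum_{w\text{ big}}\Big(\sum_dc_d\epsilon_{d,w}\Big)^2\log|s|_w\geq\Lambda-O(j^3\log R).\qedhere
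\]
\end{proof}

\begin{lemma}\label{lem:rank}
Let $s$ be algebraic with $h(s)\leq R^{1/10}$. A $\Q$-subspace of $\C$ of dimension at most $R^{1/25}$ contains $\sqrt{s-d}$ for fewer than $R^{3/4}$ values $d\in I$.
\end{lemma}

\begin{proof}
Suppose that $J\subseteq I$ has at least $R^{3/4}$ elements and that the numbers $\sqrt{s-d}$, for $d\in J$, span a space of dimension $\rho\leq R^{1/25}$. Put $N=\lfloor R^{1/10}\rfloor$.

\emph{Case 1: $s$ has at least $N$ conjugates.} Fix automorphisms $\sigma_1,\dots,\sigma_N$ of $\overline\Q$ with distinct values $s_i=\sigma_i(s)$. Choose at least $R^{3/5}$ disjoint runs of $N$ consecutive elements of $J$. Say that a run with first element $x_0$ and last element $x_0+\ell$ is \emph{close} to $s_i$ if $|s_i-x_0|\leq4N^2\ell$. For each $i$ and each dyadic range of $\ell$, only $O(N^2)$ runs are close, because the runs occupy disjoint intervals. As $N^3\log R=o(R^{3/5})$, some run is close to no $s_i$.

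Write its elements as $x_0+x_l$ for $1\leq l\leq N$. The numbers $a_i=1/(s_i-x_0)$ are distinct, and $|a_i|x_l<1/(4N^2)$. Define $N\times N$ matrices $B$ and $S$ by
\[
B_{il}=(1-a_ix_l)^{1/2},\qquad\sigma_i\big(\sqrt{s-x_0-x_l}\big)=\sqrt{s_i-x_0}\;S_{il}B_{il},
\]
using the principal branch for $B$. The entries of $S$ are $\pm1$. The entrywise product $Y=S\circ B$ has rank at most $\rho$, since the $\sigma_i$ preserve rational linear relations.

We first show that $S$ also has small rank. Expand $S_{il}=Y_{il}(1-a_ix_l)^{-1/2}$ by the binomial series. This writes $S=\sum_{\nu\geq0}S^{(\nu)}$, where $S^{(\nu)}$ has rank at most $\rho$ and entries of absolute value at most $2\cdot4^{-\nu}$. Take a nonsingular $r\times r$ submatrix of $S$, where $r=\operatorname{rank}S$. Truncating the series shows that its $(\nu\rho+1)$-st singular value is at most $3N4^{-\nu}$. So its $i$-th singular value is at most $12N4^{-(i-1)/\rho}$. Its determinant is a nonzero integer, and hence
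\[
1\leq(12N)^r\,2^{-r(r-1)/\rho},\qquad\text{that is,}\qquad r\leq1+\rho\log_2(12N).
\]
It follows that $B=S\circ Y$ has rank at most $r\rho=O(R^{2/25}\log R)<N$.

On the other hand, $B_{il}=\sum_\nu c_\nu a_i^\nu x_l^\nu$, where the $c_\nu=(-1)^\nu\binom{1/2}{\nu}$ are nonzero and decrease in absolute value. By the Cauchy--Binet formula, $\det B$ is the product of the Vandermonde determinants of $a$ and $x$ with
\[
\sum_\lambda c_\lambda\,\mathsf s_\lambda(a)\,\mathsf s_\lambda(x),\qquad c_\lambda=\prod_{i=1}^Nc_{\lambda_i+N-i}.
\]
Here $\lambda$ runs over the partitions with at most $N$ parts, and $\mathsf s_\lambda$ is the Schur polynomial. We have $|c_\lambda|\leq|c_\emptyset|$, and Cauchy's identity gives
\[
\sum_{\lambda\neq\emptyset}|\mathsf s_\lambda(a)\,\mathsf s_\lambda(x)|\leq\prod_{i,l}(1-|a_i|x_l)^{-1}-1\leq\frac13.
\]
So $\det B\neq0$, a contradiction.

\emph{Case 2: $s$ has degree less than $N$.} Let $f\in\Z[x]$ be its minimal polynomial. Square roots of elements in distinct square classes of $\Q(s)^*$ are linearly independent. So the nonzero numbers $s-d$, for $d\in J$, lie in at most $\rho$ classes. One class contains $s-d$ for all $d$ in a set $J'$ of size at least $R^{2/3}$. Taking norms shows that the integers $f(d)$, for $d\in J'$, lie in one square class of $\Q^*$.

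The product of the leading coefficient and the discriminant of $f$ has logarithmic size $O(N^2(h(s)+1))=O(R^{3/10})$. So $\gg R^{1/2}/\log R$ primes $q\in(R^{1/3},R^{1/2}]$ do not divide it. For each of them, Weil's bound shows that $\chi(f(x))$ takes each of the values $1$ and $-1$ at least $q/3$ times on $\F_q$. One of these values is not taken on $J'$. Thus $J'$ misses at least a third of the residue classes modulo each such $q$. The large sieve \cite{IK} gives $|J'|\ll R^{1/2}\log R$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $s$ be algebraic with $h(s)\leq R^{1/10}$, and let $j\leq R^{1/300}$. For a uniform $d\in I^j$, the probability that $\sum_v\pm\sqrt{s-d_v}=0$ for some choice of signs is at most $R^{-j/50}$.
\end{lemma}

\begin{proof}
Put $L=\lceil R^{1/40}\rceil$, so that $jL\leq R^{1/25}$. For $v=1,\dots,j$ in turn, draw $L$ independent uniform candidates from $I$. Then let each $d_v$ be a uniformly chosen one of its $L$ candidates.

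Call $v$ \emph{poor} if one of its candidates $d$ has $\sqrt{s-d}$ in the $\Q$-span of the square roots of all candidates drawn before it. By Lemma \ref{lem:rank}, this has probability at most $LR^{-1/4}$, conditionally on the draws for smaller $v$. The square roots of the candidates of all indices that are not poor are linearly independent. Fix all the candidates, and fix the choices and signs at the poor indices. At most one choice of the remaining $d_v$ can then give a zero sum. If $z$ is the number of poor indices, the required probability is at most
\[
\mathbb E\big[2^zL^{-(j-z)}\big]\leq(L^{-1}+2LR^{-1/4})^j\leq R^{-j/50}.\qedhere
\]
\end{proof}

\subsection{Counting orbits modulo primes}

For even $j$ with $4\le j\le R$, let $\cH_j$ be the homogeneous equation $y_1+\dots+y_j=0$. From now on an \emph{equation} is either inhomogeneous or one of the $\cH_j$. Call $d\in I^j$ \emph{degenerate} for $\cH_j$ if every value occurs in it an even number of times. This has probability at most $(j/R)^{j/2}$. We define $Z(\cH_j,d)$ as before, except that it is empty by convention when $d$ is degenerate. Let $Z_q(\cE,d)$ be the set defined in the same way over $\F_q$, and put
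\[
M_q(\cE)=\mathbb E_d\,|Z_q(\cE,d)|.
\]

In characteristic other than two, the functions $1$ and $\sqrt{1-at}$, for distinct nonzero $a$, are linearly independent. So, except for degenerate $d$, the norm polynomial is nonzero over $\Q$ and modulo every prime $q>R^2$. An equation of length $m$ therefore has at most $4^m$ solutions over these fields.

For a list $\cS$ of $k$ equations with independent uniform data, let $a(\cS)$ be the expected number of Galois orbits on the product of the solution sets. Let $M_q(\cS)$ be the product of the $k$ numbers $M_q(\cE)$. For a function $F$ on the primes, write
\[
\langle F\rangle_X=\frac1X\sum_{X<q\leq2X}F(q)\log q.
\]
Below, $C$ denotes a constant that depends only on $k$ and may change from line to line.

\begin{lemma}\label{lem:transfer}
Assume GRH. Suppose that all equations in $\cS$ have length at most $j+2$, and put $\varepsilon=C^jX^{-1/2}\log^2X\log R$. Then $a(\cS)\leq\langle M_q(\cS)\rangle_X+\varepsilon$ for $X\geq2$, and $\langle M_q(\cS)\rangle_X\leq a(\cS)+\varepsilon$ for $X\geq R^2$.
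\end{lemma}

\begin{proof}
Fix the data. We may assume that none of them is degenerate. Each factor of a norm polynomial has absolute value at most $R^3$ on the unit circle, so the polynomial has logarithmic Mahler measure at most $C^j\log R$.

For each equation, take all $(t,y)$ with $t$ a nonzero root of its norm polynomial and $y_v^2=1-d_vt$. List the nonzero numbers among the following: $2$, the leading coefficient of the norm polynomial, the roots $t$, their differences, the $y_v$, and the difference of the two sides of the equation at $y$. The list has at most $C^j$ members, each of degree at most $C^j$ and height at most $C^j\log R$. Call $q$ \emph{good} if they are all units at every prime above $q$. A prime that is not good divides the first or last coefficient of one of their minimal polynomials. Hence
\begin{equation}\label{eq:bad}
\sum_{q\text{ not good}}\log q\leq C^j\log R.
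\end{equation}

Let $q$ be good, and fix a prime of $\overline\Q$ above it. Reduction is injective on solutions and preserves $t\neq0$. It is also surjective onto the solutions over $\overline\F_q$. Indeed, such a solution lifts to one of the points $(t,y)$ above, and the difference of the two sides at that point is not a unit, so it is zero. Thus inertia acts trivially, and the points of $\prod Z_q$ correspond to the points of $\prod Z$ fixed by Frobenius. If $K$ is the field generated by one point of an orbit, that orbit contributes the number $A_K(q)$ of prime ideals of $K$ of norm $q$.

Such a field has degree at most $C^j$. It is generated by a linear combination of the coordinates with integer coefficients at most $C^j$, and this element has height at most $C^j\log R$. The discriminant $\Delta_K$ divides that of its minimal polynomial, so $\log|\Delta_K|\leq C^j\log R$. Under GRH the prime ideal theorem, in the form of \cite[Proposition 9]{BV}, states that
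\[
\langle A_K\rangle_X=1+O\big(X^{-1/2}\log^2X\,\log(3|\Delta_K|)\big)
\]
with an absolute constant. Sum this over the at most $C^j$ orbits and use \eqref{eq:bad}. We find that the good primes contribute the number of orbits to $\langle\prod|Z_q|\rangle_X$, up to an error $\varepsilon$. The other primes contribute a nonnegative amount, which is at most $C^jX^{-1}\log R$ when $X\geq R^2$. Averaging over the data proves the lemma.
\end{proof}

\subsection{Induction on the length}

For an odd prime $q$, and for $t\in\F_q^*$ and $\xi\in\F_q$, put
\[
\phi(t,\xi)=\frac1R\sum_{d\in I}\ \sum_{\substack{y\in\F_q\\y^2=1-dt}}\mathrm e_q(\xi y).
\]
This number is real, and $|\phi(t,\xi)|\leq\phi(t,0)\leq2$. By orthogonality of characters, an equation of length $m$ with last coefficient $w$ satisfies
\begin{equation}\label{eq:fourier}
M_q(\cE)\leq\sum_{t\neq0}\frac1q\sum_\xi|\phi(t,\xi)|^{m-1}|\phi(t,w\xi)|.
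\end{equation}
For $\cH_j$, the right side is exactly the expected number of solutions when degenerate data are included. So a longer equation has hardly more solutions than $\cH_j$, provided that we can control the values of $t$ for which $\phi(t,0)$ is noticeably larger than $1$.

\begin{lemma}\label{lem:step}
Let $j$ be even with $200\leq j\leq R^{1/300}$, and put $X=R^{j/50}$ and $\delta=R^{-1/200}$. There are numbers $\eta_q\geq0$ with $\langle\eta_q\rangle_X\leq C^jX^{-1/8}\log R$ such that, for every prime $q\in(X,2X]$ and every equation $\cE$ of length $j+1$ or $j+2$,
\[
M_q(\cE)\leq(1+\delta)^2M_q(\cH_j)+\eta_q.
\]
\end{lemma}

\begin{proof}
Let $\mu(t)$ be the expected number of points of $Z_q(\cH_j,d)$ with first coordinate $t$. Let $\mathcal T_q$ be the set of $t\neq0$ with $\phi(t,0)>1+\delta$. Degenerate data contribute at most $q2^j(j/R)^{j/2}\leq R^{-j/4}$ to the right side of \eqref{eq:fourier} for $\cH_j$. In \eqref{eq:fourier} for $\cE$, bound the last one or two factors by $\phi(t,0)$. This gives the required inequality with
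\[
\eta_q=4\sum_{t\in\mathcal T_q}\mu(t)+4R^{-j/4}.
\]

We have $\phi(t,0)-1=R^{-1}\sum_{d\in I}\chi(1-dt)$. Expand the $j$-th power and apply Weil's bound to the nondegenerate tuples:
\[
\delta^j|\mathcal T_q|\leq\mathbb E_{d\in I^j}\sum_{t\in\F_q}\chi\Big(\prod_v(1-d_vt)\Big)\leq q(j/R)^{j/2}+j\sqrt q.
\]
Since $\delta^{-j}=X^{1/4}$, we obtain
\begin{equation}\label{eq:T}
|\mathcal T_q|\leq2jX^{3/4}.
\end{equation}

Next take independent $d,d'\in I^j$. The sum $\sum_t\mu(t)^2$ is at most $8^j$ times the probability that both are nondegenerate and their norm polynomials have a common nonzero root modulo $q$.

Suppose first that these polynomials have no common nonzero complex root. After powers of $t$ are removed, their resultant is a nonzero integer of logarithmic size at most $C^j\log R$, and $q$ must divide it. Such pairs contribute at most $C^jX^{-1}\log R$ to $\langle\sum_t\mu(t)^2\rangle_X$.

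For the remaining pairs, fix a nondegenerate $d$. Its norm polynomial has at most $2^j$ nonzero roots $t$. For each of them, $s=1/t$ satisfies $\sum_v\pm\sqrt{s-d_v}=0$. When equal entries of $d$ are collected, some coefficient is odd. So Lemma \ref{lem:height} gives $h(s)\leq R^{1/10}$. By Lemma \ref{lem:anti}, $t$ is also a root for $d'$ with probability at most $X^{-1}$. Altogether,
\begin{equation}\label{eq:mu}
\Big\langle\sum_t\mu(t)^2\Big\rangle_X\leq C^jX^{-1}\log R.
\end{equation}
The Cauchy--Schwarz inequality with \eqref{eq:T} and \eqref{eq:mu} gives $\langle\eta_q\rangle_X\leq C^jX^{3/8-1/2}\log R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:orbit} (Orbit Lemma)]
For even $j\geq200$, let $\cS_j$ be the list whose $i$-th equation is $\cE_i$ if $m_i\leq j$ and is $\cH_j$ otherwise. Put $a_j=a(\cS_j)$. We must bound $a_j$ for $j\geq\max m_i$.

For the base case take $X=R^{1/2}$ and $q\in(X,2X]$. A uniform element of $I$ is within $O(R^{-1/2})$ of uniform modulo $q$ in total variation. For an exactly uniform residue $d$, the mean of $\sum_{y^2=1-dt}\mathrm e_q(\xi y)$ is $1$ if $\xi=0$ and is $0$ otherwise. So $\phi(t,0)=1+O(R^{-1/2})$, and $\phi(t,\xi)=O(R^{-1/2})$ for $\xi\neq0$. The equations in $\cS_{200}$ have lengths between $4$ and $200$, so \eqref{eq:fourier} gives
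\[
M_q(\cE)\leq1+O(R^{-1/2})+O(qR^{-3/2})=1+O(R^{-1/2})
\]
for each of them. By Lemma \ref{lem:transfer} and the prime number theorem, $a_{200}\leq1+o(1)$.

Now let $200\leq j<\max m_i$, and take $X=R^{j/50}\geq R^4$. The list $\cS_{j+2}$ is obtained from $\cS_j$ by replacing each copy of $\cH_j$ by an equation of length $j+1$ or $j+2$. All the numbers $M_q(\cE)$ involved are at most $4^{j+2}$. Applying Lemma \ref{lem:step} to one factor at a time gives
\[
M_q(\cS_{j+2})\leq(1+\delta)^{2k}M_q(\cS_j)+C^j\eta_q.
\]
Average over $q$, and apply Lemma \ref{lem:transfer} to both lists. Since $X^{-1/8}=R^{-j/400}$ and $R$ is large in terms of $k$, we obtain
\[
a_{j+2}\leq(1+\delta)^{2k}a_j+R^{-j/500}.
\]
There are at most $R^{1/300}$ steps, and $\delta R^{1/300}\to0$. The final value is therefore at most
\[
(1+\delta)^{2kR^{1/300}}\big(a_{200}+O(R^{-2/5})\big)\leq1+o(1).\qedhere
\]
\end{proof}

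\end{document}
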